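# Verification and Digital Control of Concurrent Probabilistic Real-Time Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a concurrent probabilistic timed game, two players simultaneously propose a delay and an action, and the earlier proposal is carried out. Such games need not be determined. We analyse them under randomised strategies, assuming bounded clocks and fully observable states. First, we show that the lower and upper values are the values of two finite concurrent stochastic games. This holds for parity objectives, and for expected time in stopping games, so determinacy is decidable in both cases. We also identify a class of games that are always determined for these objectives. Our main result concerns a controller that acts on the ticks of a clock of period $1/N$, against an opponent in dense time. The supremum over $N$ of what it can guarantee need not be attained. We prove that this supremum is a computable algebraic number for reachability and safety probabilities, and a computable rational number for parity objectives in turn-based games. The corresponding optimal expected time is computable in stopping games.

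## 1 Introduction

Protocols and embedded controllers often combine randomness, deadlines and an adversary. A standard way to analyse probabilistic real-time models is to replace their clocks by integer-valued *digital clocks* [17,20]. Kwiatkowska, Norman and Parker [19] proposed this method for turn-based probabilistic timed games. They asked for an extension to concurrent games, and in particular for a determined class that could be analysed through finite concurrent stochastic games.

There are two obstacles. When both players want to move first in an open interval, the game may have no value, even with randomisation (Example 1). Moreover, digitising both players is unsound already for turn-based games: Section 7 gives a counterexample to Theorem 1 of [19] that persists on every finer grid. We use none of the theorems of [19].

We therefore keep the opponent in dense time and ask two questions. What can an ideal controller guarantee? And what can a controller guarantee if it runs on a digital clock, which its designer may make as fast as desired? For games with bounded clocks and fully observable states, we prove the following.

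- The dense-time lower and upper values are values of finite games, for parity objectives and for expected time in stopping games. Determinacy is therefore decidable (Theorem 1).
- *Race-free* games, in which the players' opportunities overlap only at isolated instants, are determined for parity objectives. If stopping, they are determined for arbitrary non-negative prices (Theorem 2).
- The best guarantee over all clock resolutions is exactly computable for reachability and safety, for parity objectives in turn-based games, and for expected time in stopping games (Theorem 3).

The last result is the main one. Each resolution gives a different finite game, and none of them need attain the limit. The controller uses ticks both to act between earlier events and to hide when it will act, while the opponent tries to leave it short of them. We describe the supply of ticks by finitely many certificates, and then reduce the limit to a single finite game.

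**Related Work.** Concurrent timed games were studied in [13]. Reductions to finite games for deterministic strategies appear in [6,9], and we take from that work the idea of ordering moves within a region. Lower and upper expected times under deterministic strategies were computed in [16]. Theorem 1 allows randomised strategies and arbitrary joint actions on ties. The invariance of timed automata under retiming (Lemma 1) is well known; see for example [5].

Control with an unknown sampling rate was shown undecidable in [8], in a formulation where the controller moves at every sampling instant. Our controller may let ticks pass, so a faster clock never hurts it. Decidability results for sampled timed automata, with no opponent, are given in [1,18]. Synthesis under an unknown perturbation bound is treated in [3,23]. These works ask qualitative questions, whereas we compute a limit of values.

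Lemma 5 adapts Bojańczyk's replacement of a boundedness condition by an $\omega$-regular one [4]. A similar argument is used for timed synthesis in [12]. Reducing a quantitative problem to qualitative ones on level sets of a value function is a standard method for stochastic games.

## 2 Background

Let $\mathit{Dist}(X)$ be the set of discrete distributions on $X$.

**Definition 1.** A *concurrent stochastic game* (CSG) has a set $S$ of states, an initial state, non-empty action sets $A_1(s)$ and $A_2(s)$, and transitions $\delta(s,a,b)\in\mathit{Dist}(S)$. It is *turn-based* if, in each state, at most one player has a choice.

**Strategies and values.** Histories record states and both players' actions. A strategy maps histories to discrete distributions over actions. We also let strategies use private coins, which by Kuhn's theorem adds no power. Player 1 (she) maximises the expected payoff and player 2 (he) minimises it. The lower and upper values are
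$$\mathrm{val}^-=\sup_{\sigma_1}\inf_{\sigma_2}\mathbb E^{\sigma_1,\sigma_2},\qquad \mathrm{val}^+=\inf_{\sigma_2}\sup_{\sigma_1}\mathbb E^{\sigma_1,\sigma_2}.$$
The game is *determined* if they agree, and we then write $\mathrm{val}$.

**Objectives.** A *parity* objective pays 1 if the largest priority seen infinitely often is even, and 0 otherwise. Reachability and safety for a set $F$ are special cases, in which play ends on reaching $F$. For a *price* objective, the payoff is minus the price accumulated before $F$. A game is *stopping* if $F$ is reached almost surely under all strategies.

We use the following facts about finite CSGs with rational data.

- **(F1)** They are determined for bounded Borel payoffs [21,22] and, when stopping, for prices [25].
- **(F2)** Parity values [14], and price values of stopping games [25], are effectively definable in the first-order theory of the reals. Hence they are computable algebraic numbers.
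- **(F3)** Player 1 has memoryless $\varepsilon$-optimal strategies for reachability and safety [15]. Turn-based parity games have rational values and deterministic memoryless optimal strategies [11].
- **(F4)** Almost-sure winning in a turn-based parity game reduces to winning a non-stochastic parity game. The reduction replaces each chance vertex by a gadget, of size linear in the number of priorities, that depends only on its priority and its successors [10].

We also use *end components*. Once a memoryless strategy of player 1 is fixed, the states visited infinitely often almost surely form an end component. From inside any end component, player 2 can stay in it and visit all its states infinitely often. End components depend only on the supports of the distributions.

## 3 Concurrent Probabilistic Timed Games

A clock constraint is a conjunction of inequalities $x\sim c$, where $x$ is a clock, $c\in\mathbb N$ and ${\sim}\in\{<,\le,\ge,>\}$.

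**Definition 2 (Syntax).** A *concurrent probabilistic timed game* (CPTG) $\mathsf P$ consists of:

- finite sets $L$ of locations, $\mathcal X$ of clocks and $\mathit{Act}_1,\mathit{Act}_2$ of actions, and an initial location;
- clock constraints $\mathit{inv}(l)$ and $\mathit{enab}(l,a)$;
- rational distributions $\mathit{prob}(l,a_1,a_2)\in\mathit{Dist}(2^{\mathcal X}\times L)$, where $a_i\in \mathit{Act}_i\cup\{\bot\}$ and not both are $\bot$;
- sets $L_1,L_2\subseteq L$ in which the respective player may pass;
- rates $r_L(l)\in\mathbb N$ and action prices $r_{\mathit{Act}}(l,a_1,a_2)\in\mathbb N$.

**Definition 3 (Dense-time semantics).** A state is a pair $(l,v)$ with $v\models\mathit{inv}(l)$, and all clocks start at 0. A *timed move* of player $i$ is a pair $(t,a)$ with $t\ge 0$, $a\in\mathit{Act}_i$ and $v+t\models\mathit{inv}(l)\wedge\mathit{enab}(l,a)$. The player may instead *pass*, by proposing $(\infty,\bot)$, if $l\in L_i$ or it has no timed move.

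In each round the players propose $(t_1,a_1)$ and $(t_2,a_2)$. Time advances by $t=\min(t_1,t_2)$, and $a_i$ is replaced by $\bot$ if $t_i>t$. The clocks to reset and the next location are drawn from $\mathit{prob}(l,a_1,a_2)$. The round costs $t\,r_L(l)+r_{\mathit{Act}}(l,a_1,a_2)$.

We consider reachable states only. Priorities and targets are attached to locations.

**Assumption 1.** Every invariant bounds every clock, transitions respect invariants, and in every state at least one player cannot pass.

This assumption holds throughout. The game is *turn-based* if in each location only one player has enabled actions. This is the model of [19] with the coalition as player 1. Prices are *uniform* if $r_L$ is constant, which covers expected time together with arbitrary action prices.

**Regions.** We add a clock that holds the elapsed time modulo 2, and form the usual regions [2] with this clock included. A delay is *critical* if it is 0 or brings some clock to an integer value. The critical delays and the open intervals between them are the *pieces* of a state. The location and region determine the sequence of pieces, the actions enabled in each, and the successor regions.

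The possible outcomes of rounds thus form a finite Markov decision process on regions. For a stopping game, this gives a computable bound on the expected number of remaining rounds. It also gives a computable bound $Z$ on the expected remaining price, valid at any moment of any play and under all strategies.

The game is *race-free* if the players never both have a timed move with the same non-critical delay. It suffices that each conjunction $\mathit{inv}(l)\wedge\mathit{enab}(l,a_1)\wedge\mathit{enab}(l,a_2)$ is unsatisfiable or fixes some clock to an integer. An acknowledgement that competes with a timeout is an instance.

**Example 1.** Each player must propose a delay in $[0,1]$. The player who moves first wins, except that the opponent may then claim victory through an edge guarded by $x\le0$. Ties are settled by a coin. Against any distribution of delays, a sufficiently small positive delay wins with probability close to 1. So $\mathrm{val}^-=0$ and $\mathrm{val}^+=1$, although all constraints are closed.

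**Definition 4 (Digital controller).** Fix a possibly empty set of *reactions* in $\mathit{Act}_1$. For $N\ge1$, a *tick* is an absolute time that is a multiple of $1/N$. In the game $\mathsf P_N$, a timed move of player 1 must fall on a tick or be a reaction with delay 0. She may pass whenever she may in $\mathsf P$. She may also resign, which loses a parity objective and has infinite price. Player 2 is unrestricted. The *digital value* is
$$\mathrm{dig}(\mathsf P)=\sup_N \mathrm{val}^-(\mathsf P_N).$$

Our results are as follows.

**Theorem 1.** *Let $\mathsf P$ have a parity objective, or be stopping with uniform prices. One can construct finite CSGs of exponential size whose values are $\mathrm{val}^-(\mathsf P)$ and $\mathrm{val}^+(\mathsf P)$. Hence both are computable algebraic numbers, and determinacy is decidable.*

**Theorem 2.** *Race-free CPTGs are determined for parity objectives. Race-free stopping CPTGs are determined for every price structure.*

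**Theorem 3.** *Let $\mathsf P$ be a CPTG.*

1. *For parity objectives, every $\mathsf P_N$ is determined, and its value is non-decreasing in $N$.*
2. *Suppose the objective is reachability or safety, or that $\mathsf P$ is turn-based with a parity objective. One can construct a finite parity CSG of exponential size whose value is $\mathrm{dig}(\mathsf P)$. So $\mathrm{dig}(\mathsf P)$ is a computable algebraic number, and is rational in the turn-based case.*
3. *If $\mathsf P$ is stopping with uniform prices, one can decide whether $\mathrm{dig}(\mathsf P)$ is finite. If so, it is a computable algebraic number.*

## 4 Dense-Time Values

We begin with two lemmas that are also needed for digital controllers.

**Lemma 1.** *Let $h$ be an increasing bijection of $[0,\infty)$ with $h(t+1)=h(t)+1$. Applying $h$ to all absolute times, including those of proposals, is a bijection on histories that preserves legality, locations, actions and probabilities. If $h$ maps ticks of $\mathsf P_N$ to ticks of $\mathsf P_{N'}$, it maps player 1's strategies in $\mathsf P_N$ to strategies in $\mathsf P_{N'}$.*

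*Proof.* Clock values are differences of absolute times. For an integer $c$, we have $t-t'\sim c$ exactly when $h(t)-h(t')\sim c$. The case $c=0$ covers the order of proposals and zero delays. ∎

The next lemma applies the rounding of [17] to the total duration only, leaving the play unchanged. Let $T$ be the time at which $F$ is reached, and let $[T]_\mu=\lceil T-\mu\rceil$.

**Lemma 2.** *In a stopping game with uniform rate $\kappa$, replacing the term $\kappa T$ of the price by $\kappa[T]_{1/2}$ changes none of $\mathrm{val}^-$, $\mathrm{val}^+$ and $\mathrm{dig}$.*

*Proof.* Let $\mu,\mu'\in(0,1)$ be rational. Take $h$ as in Lemma 1, linear on $[0,\mu]$ and $[\mu,1]$, with $h(\mu)=\mu'$. Then $[h(T)]_{\mu'}=[T]_\mu$. Both $h$ and its inverse map every grid of ticks into another such grid. So each of the three quantities, computed with $[T]_\mu$, is independent of $\mu$. Finally,
$$[T]_\mu-(1-\mu)\;\le\; T\;\le\;[T]_\mu+\mu .$$
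Let $\mu\to1$ in the left inequality and $\mu\to0$ in the right. ∎

Now double all constants. This does not affect $\mathrm{dig}$, since every grid is contained in one with even $N$. The rounded duration becomes the number of odd integers below the new $T$. We call the resulting price the *counting price*. Its increment in a round depends only on the location, the region, the executed actions and the piece in which the round ends. From now on, uniform prices are replaced by the counting price.

**Definition 5 (Slot games).** The states of $\mathsf D^-$ and $\mathsf D^+$ are pairs of a location and a region. Each critical delay is one *slot*, available to both players. Each open piece has three slots, ordered as *early*, *middle* and *late*. In $\mathsf D^-$, the middle slot belongs to player 1 and the other two to player 2. In $\mathsf D^+$ the roles are reversed.

A player proposes one of its slots with an action enabled in that piece, or passes if allowed. The earlier slot prevails and equal slots tie. The round then proceeds as in $\mathsf P$.

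*Proof of Theorem 1.* We show that $\mathrm{val}^-(\mathsf P)=\mathrm{val}(\mathsf D^-)$. The upper value is symmetric, and the remaining claims follow from (F2).

Let $\varepsilon_n=2^{-n}\varepsilon$ for $n\ge1$. In each direction we couple plays of the two games so that they first disagree in round $n$ with probability at most $\varepsilon_n$. After a disagreement the players continue arbitrarily. The expected payoffs then differ by at most $\varepsilon$ for parity, and by at most $Z\varepsilon$ for prices.

*Lower bound.* Let $\sigma$ be $\varepsilon$-optimal for player 1 in $\mathsf D^-$. In round $n$ of $\mathsf P$ she privately draws a *pivot* in every open piece, uniformly among $\lceil1/\varepsilon_n\rceil$ points. She follows $\sigma$, playing middle slots at their pivots. She reads an opposing proposal in an open piece as early if it precedes the pivot, and as late otherwise.

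The pivots are independent of her current choice of slot and action. Player 2 can therefore reproduce any of his strategies in $\mathsf D^-$, by generating the pivots and real times privately. The plays disagree only if he proposes exactly a pivot, which has probability at most $\varepsilon_n$.

*Upper bound.* Fix any strategy $\sigma$ of player 1 in $\mathsf P$, and let $\tau$ be $\varepsilon$-optimal for player 2 in $\mathsf D^-$. Given the history before round $n$, he chooses $t^-<t^+$ in every open piece. He puts them so near the ends that $\sigma$ proposes a non-critical delay outside the intervals $(t^-,t^+)$ with probability at most $\varepsilon_n$.

He follows $\tau$, playing early slots at $t^-$ and late slots at $t^+$, and reads her non-critical proposals as middle slots. Player 1 can reproduce $\sigma$ in $\mathsf D^-$ by generating the real times privately. The plays disagree only on the event just bounded. ∎

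*Proof of Theorem 2.* In a race-free game, the slots of an open piece have identical effects. So $\mathsf D^-$ and $\mathsf D^+$ differ only by duplicated actions, and Theorem 1 gives the first claim.

For prices, consider a single round followed by any bounded terminal payoff. Let $\Gamma_k$ be this game restricted to proposals in the $k$th piece or later, whenever both players have such proposals. We show by backward induction that $\Gamma_k$ has a value.

If the piece is an instant, take the finite matrix game in which each player acts now or, if possible, waits. The entry for both waiting is $\mathrm{val}(\Gamma_{k+1})$. An optimal mixed action, followed on waiting by a nearly optimal strategy for $\Gamma_{k+1}$, guarantees the matrix value up to any error.

If the piece is open, at most one player can move in it. The value is that player's optimum over moving there and, if possible, waiting for $\mathrm{val}(\Gamma_{k+1})$.

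By induction on $n$, the game truncated after $n$ rounds is determined. Since the game is stopping, the truncation error tends to 0 uniformly over all strategies. ∎

## 5 A Finite Abstraction of the Ticks

We first isolate the role of $N$. Mark on $[0,1]$ the two ends, and the fractional parts of the current time and of the last reset time of each clock. Beyond the region, all that matters is how the ticks $0,1/N,\dots,1$ lie among these marks. We number these ticks $0,\dots,N$.

**Definition 6 (Cutting games).** A *row* is a sequence of at least three *cells*, alternately *points* and *gaps*, which begins and ends with a point. A *placement* is an order-preserving map from $\{0,\dots,N\}$ to the cells. It puts $0$ and $N$ on the end points, and at most one tick on any point.

A *cutting arena* $\mathsf C$ is a finite graph. Each vertex has a row, a priority or price, and one of the following types.

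- *Choice.* The vertex acts as a state of a finite CSG, and the placement is unchanged.
- *Free cut of a gap $g$.* The gap is replaced by three cells $g^-,p,g^+$, and player 2 distributes its ticks among them.
- *Tick cut of $g$.* The gap is replaced likewise, and player 1 chooses one of its ticks to lie on $p$. She loses if there is none.
- *Test of a point.* Player 1 loses if the point carries no tick.
- *Erasure of an inner point.* The point and its two neighbours merge into one gap.

Vertices of the last four types have one successor. The finite game $\mathsf C_N$ is played on pairs of a vertex and a placement, starting from the three-cell row. Losing means entering a sink that has the payoff of resignation.

**Proposition 1.** *From $\mathsf P$ one can construct a cutting arena of exponential size, with rows of length $O(|\mathcal X|+1)$, which is turn-based if $\mathsf P$ is. For every $N$, the game $\mathsf P_N$ is determined and has the same value as $\mathsf C_N$. This holds for parity objectives, and for the counting price when $\mathsf P$ is stopping.*

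The proof is in the appendix. It gives Theorem 3(1), where monotonicity follows from Lemma 1 with $h(k/N)=k/(N+1)$ for $0\le k<N$.

We now remove the placement. Player 2 will report which cells contain ticks and which gaps contain more than others. Player 1 will hold certificates that parts of the row contain many ticks. A *range* is an interval of cells that includes a gap. Let $m$ bound the length of rows.

**Definition 7 (Certificate game).** The game $\mathsf A$ follows the arena. In place of a placement, it records a set of *occupied* cells and a set of *held* ranges. Initially all cells are occupied and all ranges are held. Choices are played as before, and a test is lost if its point is unoccupied. The other operations are as follows.

- *Erasure.* The merged gap is occupied if and only if one of its parts was.
- *Free cut of $g$.* Player 2 declares which of $g^-,p,g^+$ are occupied, with at least one if and only if $g$ was. He also declares a linear order on the new gaps. The *witness* of an old range is the greatest new gap inside it.
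- *Tick cut of $g$.* Player 1 loses if $g$ is unoccupied. Otherwise player 2 declares a linear order on the old gaps, and she then picks a mode: *first*, *middle* or *last*. He declares which of the three new cells are occupied. The point $p$ must be occupied, $g^-$ must be unoccupied in mode first, and $g^+$ must be unoccupied in mode last.

  The witness of an old range is its greatest gap, unless that gap is $g$. In that case the witnesses are $g^+$ in mode first, $g^-$ in mode last, and both in mode middle.

If a cut leaves a witness of a held range unoccupied, play enters a winning sink for player 1, with no further price. Otherwise, after each cut or erasure, she chooses the new held ranges. She derives each new range $R'$ from an old held range $R$, its *parent*, by one of two rules:

- at *cost 0*, if $R'$ contains every occupied new cell that overlaps $R$;
- at *cost 1*, if $R'$ contains a witness of $R$.

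The *depth* of a held range is initially 0, and afterwards is the depth of its parent plus the cost. The finite game $\mathsf A[K]$ records the depths, and player 1 loses if one exceeds $K$.

Say that a strategy $\sigma'$ of player 1 in one of these games *dominates* a strategy $\sigma$ in another if the following holds. For every opponent of $\sigma'$ there is an opponent of $\sigma$, and a coupling, under which the plays visit the same arena vertices and sinks. This agreement must last until the $\sigma'$-play enters the winning sink or the $\sigma$-play enters the losing sink. In particular, $\sigma'$ guarantees at least as much as $\sigma$.

**Lemma 3.** *If $N>(4m)^{K+1}$, every strategy of player 1 in $\mathsf A[K]$ is dominated by one in $\mathsf C_N$.*

*Proof.* She runs $\mathsf A[K]$ alongside the real play, making truthful declarations on behalf of player 2. A cell is occupied if it contains a tick, and gaps are ordered by their numbers of ticks. She cuts at the first, a median or the last tick, according to the mode. Any real opponent can be reproduced in $\mathsf A[K]$ by keeping the placement privately.

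We claim that a held range of depth $d\le K$ contains at least $(4m)^{K+1-d}$ ticks. This is true initially, and a derivation of cost 0 loses no ticks.

Suppose a held range has $n\ge4m$ ticks. Both before and after a cut, its fullest cell has at least $n/m\ge4$ ticks, and so is a gap. Every witness therefore has at least $(n/m-2)/2\ge n/(4m)$ ticks. This proves the claim, and shows that witnesses are always occupied. So the simulated play never enters the winning sink, and tests and tick cuts succeed in both plays together. ∎

The converse is the central step. The declarations of player 2 need not be consistent with any placement. Nevertheless, player 1 can always interpret them as moves on a placement of her own. The proof relies on the linear order of the ticks.

**Lemma 4.** *Every strategy of player 1 in $\mathsf C_N$ is dominated by one in $\mathsf A[N]$.*

*Proof.* She runs her strategy in an imagined play of $\mathsf C_N$. For ticks $i<j$, let $R(i,j)$ be the range from the cell of $i$ to the cell of $j$. She maintains two invariants:

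- **(I1)** every cell containing an imagined tick is occupied;
- **(I2)** every $R(i,j)$ is held, with depth at most $N-(j-i)$.

Both hold initially. To preserve (I2), it suffices to derive each new $R(i,j)$ in one of two ways: at cost 0 from the old $R(i,j)$, or at cost 1 from the old range of a strictly longer pair. If several pairs have the same new range, she uses the derivation for a longest one.

Choices are copied, and successful imagined tests succeed by (I1). Erasures preserve (I1), and preserve (I2) at cost 0. For cuts, we may assume that all witnesses are occupied, since otherwise she has won. Pairs with neither tick in the cut gap $g$ have cost 0. If $g$ contains no imagined tick, a free cut needs nothing more, and a tick cut loses the imagined play. So let $g$ contain the ticks $u,\dots,w$, where $0<u\le w<N$.

*Free cut.* By symmetry, suppose that $g^-$ is declared greater than $g^+$. Call a pair *left* if the witness of its old range lies to the left of $p$. Every pair $(i,w)$ is left, because its only new gap to the right of $p$ is $g^+$.

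She puts $u,\dots,w-1$ in $g^-$. If $u<w$, then $g^-$ is the witness of $R(u,w)=\{g\}$, so it is occupied. She places $w$ according to the following dichotomy.

- (α) For every $i<w$ there is $j'>w$ such that $(i,j')$ is left. She puts $w$ in the leftmost occupied cell among $g^-,p,g^+$.
- (β) There is $i_0<w$ such that no pair $(i_0,j)$ with $j>w$ is left. She puts $w$ in the rightmost occupied cell among them.

This is a legal move of player 2 in $\mathsf C_N$, and it preserves (I1). The remaining pairs $(i,j)$ are derived as follows.

- If $u\le i<w<j$, the new range contains all new cells of the old one. The cost is 0.
- If $u\le j<w$, the new range contains the witness of the longer pair $(i,w)$.
- If $j=w$, the new range contains everything from the cell of $i$ to $g^-$. In case (α), this includes the witness of the longer pair $(i,j')$. In case (β), only unoccupied cells are lost, so the cost is 0.
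- If $i=w$, the new range contains everything from $g^+$ to the cell of $j$. In case (β), this includes the witness of the longer pair $(i_0,j)$. In case (α), only unoccupied cells are lost.

*Tick cut.* Suppose her strategy picks the tick $k\in[u,w]$. Let $\mathrm{top}(i,j)$ be the greatest gap of the old $R(i,j)$ in the declared order. She picks the mode:

- *last*, if for some $i_0<k$ and all $j>k$, the gap $\mathrm{top}(i_0,j)$ is strictly to the right of $g$;
- *first*, if for some $j_0>k$ and all $i<k$, the gap $\mathrm{top}(i,j_0)$ is strictly to the left of $g$;
- *middle*, otherwise.

The first two conditions exclude each other, as the pair $(i_0,j_0)$ shows. In mode last, taking $j=k+1$ gives $k=w$. Similarly, mode first gives $k=u$.

Hence, if $k>u$, the mode is not first, and $g^-$ is a witness of $R(u,k)=\{g\}$. It is therefore occupied. The same argument applies to $g^+$ if $k<w$. Since $p$ is occupied, (I1) holds.

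Pairs with $i<k<j$ have cost 0. By symmetry, it remains to treat pairs with $u\le j\le k$. Their new range contains everything from the cell of $i$ to $g^-$.

- If $j<k$, the mode is not first. The gap $\mathrm{top}(i,k)$ is $g$ or lies to its left. So the new range contains a witness of the longer pair $(i,k)$.
- If $j=k$ in mode last, only the unoccupied cell $g^+$ is lost. The cost is 0.
- If $j=k$ in mode first, the new range contains the witness $\mathrm{top}(i,j_0)$ of a longer pair.
- If $j=k$ in mode middle, the condition for mode last fails at $i$. So for some $j'>k$, the gap $\mathrm{top}(i,j')$ is $g$ or lies to its left. The new range contains a witness of $(i,j')$.

Both invariants are preserved, so no depth exceeds $N$. Finally, any opponent in $\mathsf A[N]$ can be reproduced in $\mathsf C_N$: he generates his declarations privately and distributes the ticks by the rule above. ∎

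For parity objectives, Proposition 1 and Lemmas 3 and 4 give
$$\mathrm{dig}(\mathsf P)=\sup_K\mathrm{val}(\mathsf A[K]).\tag{1}$$

## 6 Computing the Digital Value

We regard $\mathsf A$ as a *register game*, with one register for each of the at most $m^2$ possible ranges. This is a finite CSG in which every state carries an update, applied on entering it. The update gives each register either a parent and a cost in $\{0,1\}$, or no parent and depth 0. States of $\mathsf A[K]$ are pairs $(s,d)$, where $d$ is the vector of depths. By splitting turn-based choices into binary ones, we may assume that player 1 has polynomially many actions in each state.

**Lemma 5.** *Let $\mathsf Q$ be a turn-based stochastic register game with at most $n$ vertices, $r$ registers and $D$ priorities. There is a computable bound $K_0=n\,2^{\mathrm{poly}(r,D)}$ such that, if player 1 wins some $\mathsf Q[K]$ almost surely from $(s,0)$, then she wins $\mathsf Q[K_0]$ almost surely from $(s,0)$.*

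*Proof.* Give the gadget vertices of (F4) the identity update. Inserting gadgets then commutes with recording depths, so we may assume that $\mathsf Q$ has no chance vertices.

A *chain* is a sequence of registers at consecutive steps, each the parent of the next. A winning strategy in $\mathsf Q[K]$ ensures the parity condition, and that no chain has infinite total cost. A nondeterministic Büchi automaton with $O(r+D)$ states recognises the plays that violate this conjunction. By determinisation [24] and memoryless determinacy, she can ensure the conjunction with $q=2^{\mathrm{poly}(r,D)}$ memory states.

Suppose that some depth exceeds $nqr$ under this strategy. Tracing parents back gives a chain with more than $nqr$ steps of cost 1. Two of these steps end in the same vertex, memory state and register. Repeating the segment between them gives a play consistent with the strategy that has a chain of infinite cost. This is a contradiction. ∎

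No fixed bound need attain the supremum in (1). We therefore let player 1 clear the depths, provided she does so only finitely often.

**Definition 8 (Restart game).** The game $\mathsf B$ is $\mathsf A[K_0]$ with one addition. When the next state $s'$ has been drawn, and before its update is applied, player 1 may *restart*. Play then moves to $(s',0)$, through a state whose priority is odd and larger than all others.

Here $K_0$ is the bound of Lemma 5 for the games $\mathsf Q$ in the next proof. Their vertices are states of $\mathsf A$, possibly paired with a set of player 1's actions and an action of player 2. Their number is thus bounded in advance, and both $K_0$ and the size of $\mathsf B$ are exponential in the size of $\mathsf P$.

**Proposition 2.** *If player 1 has memoryless $\varepsilon$-optimal strategies in every $\mathsf A[K]$, for all $\varepsilon>0$, then $\sup_K\mathrm{val}(\mathsf A[K])=\mathrm{val}(\mathsf B)$.*

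*Proof.* Let $S$ be the state set of $\mathsf A$ and $\bar s$ its initial state.

*The value of $\mathsf B$ is at most the supremum.* For $\xi\in[0,1]^S$, modify $\mathsf B$ so that a restart at $s'$ ends the play with payoff $\xi(s')$. Let $\Phi(\xi)(s)$ be the value of this game from $(s,0)$, which exists by (F1). The map $\Phi$ is monotone and 1-Lipschitz in the supremum norm. So $\xi_j=\Phi^j(0)$ increases to a fixed point $\xi^*$.

In $\mathsf B$, let player 2 play $2^{-j}\varepsilon$-optimally for the terminal payoff $\xi^*$ in the $j$th stretch between restarts. Let $Y_j$ be the value of $\xi^*$ at the $j$th restart if there is one, and the payoff of the play otherwise. By induction,
$$\mathbb E[Y_j]\le\xi^*(\bar s)+(1-2^{-j})\varepsilon .$$
This bounds the probability of winning with fewer than $j$ restarts. Winning plays have finitely many restarts, so $\mathrm{val}(\mathsf B)\le\xi^*(\bar s)$.

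Player 1 can guarantee $\xi_j(\bar s)-\varepsilon$ with fewer than $j$ restarts. Each restart discards at most $K_0+1$ from any depth, so she can follow the same strategy in $\mathsf A[j(K_0+1)]$. Hence $\xi^*(\bar s)\le\sup_K\mathrm{val}(\mathsf A[K])$.

*The value of $\mathsf B$ is at least the supremum.* Let $\sigma$ be a memoryless strategy in some $\mathsf A[K]$. Let $\varphi(s,d)$ be the probability it guarantees from $(s,d)$, and put
$$f(s)=\max_d\varphi(s,d).$$
It suffices to guarantee $f(\bar s)$ in $\mathsf B$.

Call a mixed action at $s$ *safe* if, against every action $b$, the expected next value of $f$ is at least $f(s)$. Say that $b$ *moves* $f$ against a mixed action if some successor $s'$ of positive probability has $f(s')\ne f(s)$. This depends only on the support of the mixed action.

Define a turn-based register game $\mathsf Q$ as follows. States with $f(s)=0$ are won by player 1. Elsewhere, she picks the support of a safe action, and he picks $b$. If $b$ moves $f$, she wins. Otherwise the next state is drawn uniformly from the possible successors. Intermediate vertices have the priority of $s$ and the identity update.

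We claim that she wins $\mathsf Q[K]$ almost surely from every $(s,0)$. Suppose $f(s)>0$, choose $d$ with $\varphi(s,d)=f(s)$, and follow the supports of $\sigma$ from $(s,d)$. Against any $b$, the expected next value of $\varphi$ is at least $\varphi(s,d)$. Since $\varphi\le f$, the action $\sigma(s,d)$ is safe.

If $b$ does not move $f$, all next values of $\varphi$ are at most $f(s)$, while their mean is at least $f(s)$. So they all equal $f(s)$. In particular no depth exceeds $K$, and the argument repeats at the next state. Until she wins, play stays among states where $\varphi>0$. Every end component there has even largest priority, since otherwise $\varphi$ would vanish on it. Starting with depths 0 instead of $d$ only lowers the depths, so the claim follows.

By Lemma 5 and (F3), she has a deterministic memoryless strategy that wins $\mathsf Q[K_0]$ almost surely from every $(s,0)$. She follows it in $\mathsf B$, using one fixed safe action for each state and support. She restarts whenever player 2 has played an action that moves $f$. If $f$ reaches 0, she gives up.

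Stopped at its first zero, $f$ is a bounded submartingale with finitely many values. So it is almost surely eventually constant, and it avoids 0 with probability at least $f(\bar s)$. Whenever an action that moves $f$ is played, $f$ changes with probability bounded away from 0. By the conditional Borel–Cantelli lemma, there are almost surely finitely many restarts.

After the last restart, if $f>0$, play follows her strategy for $\mathsf Q[K_0]$ with the same supports. It therefore satisfies the parity condition almost surely. Thus she wins with probability at least $f(\bar s)$. ∎

*Proof of Theorem 3(2).* For reachability or safety, each $\mathsf A[K]$ is again a reachability or safety game. If $\mathsf P$ is turn-based, so are $\mathsf A[K]$ and $\mathsf B$. In either case (F3) gives the hypothesis of Proposition 2. With (1) we obtain $\mathrm{dig}(\mathsf P)=\mathrm{val}(\mathsf B)$, and (F2) and (F3) finish the proof. ∎

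*Proof of Theorem 3(3).* We argue in terms of the counting price, which player 1 minimises.

Let $W$ be the set of states $s$ such that, for some $K$, she can surely avoid the losing sink of $\mathsf A[K]$ from $(s,0)$. Apply Lemma 5 to the safety game in which she picks an action and he picks both his action and the successor. This computes $W$, together with one bound $K_1$ that works throughout $W$. Call an action *admissible* if all its possible successors lie in $W$.

Define $\Psi$ on $[0,Z]^W$ as follows. At targets and at the winning sink, $\Psi(\xi)(s)=0$. Elsewhere, $\Psi(\xi)(s)$ is the minimum of $Z$ and the value of the one-step game with admissible actions and terminal price $\xi$. The map $\Psi$ is monotone, continuous and semi-algebraic. So $\xi_n=\Psi^n(Z,\dots,Z)$ decreases to its greatest fixed point $\xi^*$, which is first-order definable over the reals.

We show that the infimum over $N$ of her optimal price in $\mathsf C_N$ is $\xi^*(\bar s)$ if $\bar s\in W$, and is infinite otherwise. The theorem then follows from Lemma 2 and Proposition 1.

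Suppose $\bar s\in W$. She plays optimally in the $n$-step recursion that defines $\xi_n$. After $n$ steps, or as soon as the minimum is attained by $Z$, she switches to a strategy that surely avoids losing. All depths stay at most $n+K_1$. Lemma 3 transfers this strategy to some $\mathsf C_N$, where the expected price after the switch is at most $Z$. Her expected price is thus at most $\xi_n(\bar s)$.

Conversely, suppose a strategy in $\mathsf C_N$ guarantees a finite price $e$. It never loses, so neither does its counterpart in $\mathsf A[N]$ from Lemma 4. The latter therefore starts in $W$ and uses only admissible actions. Rounds of $\mathsf C_N$ have bounded length and the game is stopping. So the probability of being unfinished after $n$ steps is at most some $\eta_n\to0$, uniformly over opponents. Hence $\xi_n(\bar s)\le e+Z\eta_n$, and $\xi^*(\bar s)\le e$. ∎

## 7 Case Studies

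Two small games show how the notions above differ.

**A shrinking window.** A *cutter* must act inside a window that recurs every time unit. A *chooser* then keeps the part of the window before or after that instant. There are three clocks and four main locations.

- In $l_0$, with invariant $y\le1$, the cutter moves to $l_1$ at any time and resets $z$.
- In $l_1$, with invariant $z\le0$, the chooser resets $x$ and moves to $l_2$, or resets $y$ and moves to $l_3$. If $x\le0$ or $y\ge1$, the chooser may instead move to the target.
- In $l_2$, the chooser waits until $y=1$, resets $y$ and moves to $l_3$.
- In $l_3$, the chooser waits until $x=1$, resets $x$ and returns to $l_0$.

The window opens when $x=0$ and closes when $y=1$. All constraints are closed, all clocks may be bounded by 2, and the game is structurally non-Zeno.

In dense time the cutter avoids the target by always bisecting the window. If both players are confined to a grid of step $1/N$, the window eventually has no interior grid point, and the chooser reaches the target. The chooser's value is thus 0 in dense time and 1 on every grid. For $N=1$ this contradicts Theorem 1 of [19].

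Now let the cutter be a digital controller who must avoid the target. She survives a round exactly when the window is at least two grid steps long. A window of $n$ steps shrinks to $\lfloor n/2\rfloor$ under best play. So she survives $\lfloor\log_2N\rfloor$ rounds, and her digital value is 0.

If a fair coin may end the game safely after each round, then
$$\mathrm{val}(\mathsf P_N)=1-2^{-\lfloor\log_2N\rfloor}.$$
The digital value is now 1, although no resolution attains it. Deciding whether some resolution wins almost surely would not distinguish the two variants.

**Jamming.** In each period, a sender and a jammer both propose a time in $[0,1]$, and the sender loses on a tie. A digital sender has $N+1$ ticks available, so she survives one period with optimal probability $N/(N+1)$.

Over infinitely many periods her digital value is 0. Her dense-time value is 1, since she can spread her choice over more and more points. If a fair coin may end the game safely after each period, then $\mathrm{val}(\mathsf P_N)=N/(N+2)$ and the digital value is 1. Here the ticks serve to conceal her move, a use that has no counterpart in turn-based games.

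## 8 Conclusions

We have reduced concurrent probabilistic timed games to finite concurrent stochastic games in two ways. The first decides determinacy in dense time, for parity objectives and for expected time in stopping games. The second computes what digital controllers can guarantee over all clock resolutions, for reachability, safety and stopping expected time, and for parity objectives in the turn-based case.

Several questions are not settled here. Proposition 2 uses memoryless strategies, so it does not cover digital values of general parity objectives in concurrent games. Our algorithms require uniform rates; with arbitrary rates and no stopping assumption, the value problem is undecidable even without probabilities [7]. Partial observation, and players with distinct objectives, also remain to be treated.

## References

1. P. A. Abdulla, P. Krčál, W. Yi. Sampled semantics of timed automata. *LMCS* 6(3), 2010.
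2. R. Alur, D. Dill. A theory of timed automata. *TCS* 126, 1994.
3. B. Barbot, D. Busatto-Gaston, C. Dima, Y. Oualhadj. Controller synthesis in timed Büchi automata: robustness and punctual guards. arXiv:2404.18584, 2024.
4. M. Bojańczyk. Star height via games. *LICS*, 2015.
5. M. Bojańczyk, S. Lasota. A machine-independent characterization of timed languages. *ICALP*, 2012.
6. P. Bouyer, R. Brenguier, N. Markey. Nash equilibria for reachability objectives in multi-player timed games. *CONCUR*, 2010.
7. P. Bouyer, S. Jaziri, N. Markey. On the value problem in weighted timed games. *CONCUR*, 2015.
8. F. Cassez, T. Henzinger, J.-F. Raskin. A comparison of control problems for timed and hybrid systems. *HSCC*, 2002.
9. K. Chatterjee, T. Henzinger, V. Prabhu. Timed parity games: complexity and robustness. *LMCS* 7(4), 2011.
10. K. Chatterjee, M. Jurdziński, T. Henzinger. Simple stochastic parity games. *CSL*, 2003.
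11. K. Chatterjee, M. Jurdziński, T. Henzinger. Quantitative stochastic parity games. *SODA*, 2004.
12. L. Clemente, S. Lasota, R. Piórkowski. Timed games and deterministic separability. *ICALP*, 2020.
13. L. de Alfaro, M. Faella, T. Henzinger, R. Majumdar, M. Stoelinga. The element of surprise in timed games. *CONCUR*, 2003.
14. L. de Alfaro, R. Majumdar. Quantitative solution of omega-regular games. *JCSS* 68, 2004.
15. H. Everett. Recursive games. *Contributions to the Theory of Games III*, 1957.
16. V. Forejt, M. Kwiatkowska, G. Norman, A. Trivedi. Expected reachability-time games. *TCS* 631, 2016.
17. T. Henzinger, Z. Manna, A. Pnueli. What good are digital clocks? *ICALP*, 1992.
18. P. Krčál, R. Pelánek. On sampled semantics of timed systems. *FSTTCS*, 2005.
19. M. Kwiatkowska, G. Norman, D. Parker. Verification and control of turn-based probabilistic real-time games. arXiv:1906.09142, 2019.
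20. M. Kwiatkowska, G. Norman, D. Parker, J. Sproston. Performance analysis of probabilistic timed automata using digital clocks. *FMSD* 29, 2006.
21. A. Maitra, W. Sudderth. Finitely additive stochastic games with Borel measurable payoffs. *Int. J. Game Theory* 27, 1998.
22. D. Martin. The determinacy of Blackwell games. *J. Symbolic Logic* 63, 1998.
23. Y. Oualhadj, P.-A. Reynier, O. Sankur. Probabilistic robust timed games. *CONCUR*, 2014.
24. N. Piterman. From nondeterministic Büchi and Streett automata to deterministic parity automata. *LMCS* 3(3), 2007.
25. J. Filar, K. Vrieze. *Competitive Markov Decision Processes*. Springer, 1997.

## Appendix: Proof of Proposition 1

**The arena.** At the start of a round, the points of the row are $0$, $1$, and the fractional parts of the current time and of each clock's last reset time. The vertex records the location, the region, and which point plays each role.

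A player *names* an instant of the round by choosing a cell other than the point $1$, together with an integer offset from the integer part of the current time. Offsets are bounded by Assumption 1. A gap is then cut, by a tick cut for player 1 and a free cut for player 2. A point named by player 1 is tested. She may also name the start of the round without a test, in which case only reactions are available there.

The vertex, cell and offset determine the region at a named instant and its order relative to other named instants. So the arena can enforce the following protocol.

1. Player 1 resigns or names a *deadline*. This is an instant at which she has a move in $\mathsf P_N$, or $\infty$ if she may pass.
2. She names a *candidate* of the same kind. It must be later than the previous candidate, if there is one, and no later than the deadline.
3. Player 2 may make a timed move strictly before the candidate, and strictly after the previous one if there is one. This ends the round. He may instead wait, provided he has a proposal at or after the candidate.
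4. Both players simultaneously choose an action available at the candidate, or $\bot$. She may choose $\bot$ if the deadline is later, and he may do so if he has a later proposal. If both choose $\bot$, play returns to step 2. Otherwise the round ends.

If the candidate is $\infty$, then player 2 cannot pass, so the round ends at step 3. At the end of a round, the probabilistic transition is taken and the counting price is charged. Points are erased when no longer needed, and all vertices of a round carry the priority of its location.

At most four named instants are kept at once. So rows have length $O(|\mathcal X|+1)$ and the arena has exponential size. It is turn-based if $\mathsf P$ is. For fixed $N$, rounds have bounded length.

**Equality of values.** Every distribution of ticks in a free cut is realised by some real point of the gap. Hence every play of $\mathsf C_N$ can be given real times, step by step. We transfer each player's strategies from $\mathsf C_N$ to $\mathsf P_N$.

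For player 1, we may assume that she fails no test or cut after step 1, since she could name her deadline instead. She privately runs the protocol against an opponent who waits as long as he can, and proposes the first move that her strategy makes. If the run ends before she moves, she proposes a move at her deadline, or passes if it is $\infty$.

Player 2 privately runs the protocol against an opponent who names the last possible deadline, names every possible candidate in turn, and waits as long as she can. He proposes the first move that his strategy makes. If there is none, he makes any later proposal, which exists because he was allowed to wait.

In both cases, after the real round, the player cuts the private run at the instant when the round ended and records the actual outcome. Any real opponent can be reproduced in $\mathsf C_N$. It draws its proposal at the start of the round and acts when that instant comes. Afterwards it privately samples the real times and any unexecuted proposal of the other player. So both transfers preserve guarantees, and
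$$\mathrm{val}^-(\mathsf C_N)\le\mathrm{val}^-(\mathsf P_N)\le\mathrm{val}^+(\mathsf P_N)\le\mathrm{val}^+(\mathsf C_N).$$

It remains to show that $\mathsf C_N$ is determined. For parity objectives this is (F1).

For prices, suppose first that player 1 cannot surely avoid the losing sink. Then uniformly random play by player 2 makes the expected price infinite. Otherwise, delete her actions that may leave the set of states from which she can avoid it. What remains is stopping, and hence determined. Player 2 secures its value in the full game, up to any error, by deciding at the outset with small probability to play uniformly at random instead. Any use of a deleted action then gives infinite expected price. ∎
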